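# Changing Priors Without Counting Switches: Outlay Clocks and Exact Selection Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential procedure can change its prior many times while testing very little that is new. The changing-prior PAC-Bayes bound of Li and Chen (2026) charges the $i$th data-selected prior for its starting wealth and for a multiplicity factor $(i+1)(i+2)$. We replace the count $i+1$ by an *outlay clock*, the wealth-weighted prior mass that earlier priors did not already cover. The resulting bound is at least as strong on every path, holds on general parameter spaces, and refunds priors that are retired. It also repairs the refuted bound of Chugg, Wang and Ramdas in its original form. We prove matching converses. A monotone boundary in the clock is valid exactly when it passes an integral test, already for two hypotheses, and the clock in our general theorem cannot be lowered on a single history. For $m$ hypotheses we determine the exact worst-case error of every concave boundary in the starting wealth, with unlimited switching. In a Gaussian model whose prior is refitted after every observation, the multiplicity penalty falls from $2\log n$ to at most $(1+o(1))\log\log n$, and the constant one is optimal.

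## 1 Introduction

A monitor tests whether a sensor has mean zero. After every reading it recentres its prior over alternatives at its latest estimate. A million readings later it has used a million priors, although neighbouring ones are almost indistinguishable. For how many tests should it pay?

Chugg, Wang and Ramdas (2023) proposed a boundary that depends only on the number of switches. Li and Chen (2026) showed that no such boundary is valid for unrestricted families, because a selected prior can start with large wealth. Their correction divides by that starting wealth and takes a union bound over the switches. It therefore charges our monitor for a million tests, about $27.6$ nats. They also found the sharp expected starting wealth for $m$ hypotheses, and noted that this does not give an optimal tail boundary.

We strengthen both their obstruction and their correction. Three principles emerge. **Overlap is paid for once**: a prior is charged only where it exceeds the priors already in use. **The remaining charge is exact**: any budget assigned to new mass can be converted into error probability. **A finite family needs no count**: a suitable sublinear price for starting wealth covers every prior and every starting time at once.

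Section 2 gives the main bound and Section 3 its converses. Section 4 treats finite families, and Section 5 returns to the monitor. Section 6 identifies the earlier ideas we use. The appendices contain the complete proofs.

## 2 A new prior need only pay for new mass

### 2.1 The bounds under examination

Let $(\Theta,\mathcal G,\lambda)$ be a $\sigma$-finite measure space, with counting measure when $\Theta$ is finite. Let $W_t(\theta)\ge0$ be $\mathcal F_t\otimes\mathcal G$-measurable. Assume that each $W(\theta)$ is a supermartingale with $W_0(\theta)=1$. Write $\langle f,W_t\rangle=\int fW_t\,d\lambda$.

Priors are born at stopping times $0=T_0<T_1<\cdots$, where $T_i=\infty$ means that prior $i$ and its successors are never created. Prior $\nu_i$ is a probability density with respect to $\lambda$, and $\mathbf 1\{T_i=t\}\nu_i$ is $\mathcal F_t\otimes\mathcal G$-measurable. Its wealth and its start are

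$$
Q_{i,t}=\langle\nu_i,W_t\rangle,\qquad S_i=Q_{i,T_i}.
$$

We assume $0<S_i<\infty$. The Donsker–Varadhan formula states that

$$
\sup_\rho\big\{\mathbb E_\rho\log W_t-D_{\rm KL}(\rho\Vert\nu_i)\big\}=\log Q_{i,t},
\tag{1}
$$

where, here and below, posteriors $\rho$ have finite divergence. A bound for all posteriors is thus a bound on $Q_{i,t}$.

Theorem 40 of Chugg et al. (2023) asserts that, with probability at least $1-\delta$, the prior currently in use always satisfies

$$
Q_{i,t}\le (i+1)(i+2)/\delta .
\tag{2}
$$

Li and Chen (2026, Theorem 1) refute (2) with $256$ hypotheses. For finite $\Theta$ and positive $W$, their Theorem 2 proves that, with probability at least $1-\delta$,

$$
Q_{i,t}\le S_i\,(i+1)(i+2)/\delta\qquad\text{for all }i\text{ and all }t\ge T_i .
\tag{3}
$$

Following them, we call division by $S_i$ a *paid start*.

### 2.2 The count and the start allow no improvement

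**Proposition 1 (Exact obstruction).** *Let $0<\delta<1$ and let $b_i:(0,\infty)\to(0,\infty)$ be measurable. The bounds $Q_{i,t}\le b_i(S_i)$ hold simultaneously with probability at least $1-\delta$, for every finite positive family and every selection rule, if and only if*

$$
\frac1{b_0(1)}+\sum_{i\ge1}\ \sup_{s>0}\frac{s}{b_i(s)}\le\delta .
$$

This is case (C1) of Theorem 4 below. A constant $b_1$ makes the sum infinite, which is Li and Chen's obstruction. Boundary (3) makes it equal to $\delta$. Hence (3) can be improved uniformly only by looking at something besides $i$ and $S_i$.

### 2.3 The outlay clock

At its birth, give prior $i$ an $\mathcal F_{T_i}$-measurable scale $c_i\in(0,\infty)$, with $c_0=1$, and put $\mu_i=\nu_i/c_i$. Let $R_i>T_i$ be a stopping time, possibly infinite, after which its guarantee is no longer needed. The *envelope* of the priors in use is

$$
h_t(\theta)=\max\{\mu_i(\theta):T_i\le t<R_i\},\qquad \max\emptyset=0 .
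$$

For an adapted sequence of functions $H_t\ge0$, with $H_{-1}=0$, define its *outlay* $A_t(H)$. The *outlay clock* $D_t$ is the largest outlay of the envelope so far:

$$
A_t(H)=\sum_{r=0}^t\langle H_r-H_{r-1},W_r\rangle,\qquad D_t=\max_{r\le t}A_r(h).
\tag{4}
$$

Mass added to the envelope is charged at its current wealth, and mass removed is credited in the same way. The clock starts at $D_0=1$. It is computed from the realised path and needs no advance description of the selection rule.

**Theorem 2 (Changing-prior bound with the outlay clock).** *Let $g:[1,\infty)\to[0,\infty)$ be nonincreasing, and put*

$$
I(g)=g(1)+\int_1^\infty g(x)\,dx .
$$

*With probability at least $1-I(g)$, simultaneously for every created prior $i$, every time $t\in[T_i,R_i]$ and every posterior $\rho$,*

$$
\mathbb E_\rho\log W_t-D_{\rm KL}(\rho\Vert\nu_i)\le\log\frac{c_i}{g(D_{T_i})}.
\tag{5}
$$

*The right side is $+\infty$ where $g$ vanishes.*

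The idea is that a bettor with capital $x$ can hold the envelope of all priors born while the clock is at most $x$. A mixture of these bettors with total capital $I(g)$ holds $g(D_{T_i})\mu_i$ for every prior in use. One application of Ville's inequality then covers all priors. Appendix A gives the proof.

**Corollary 3 (Both switch counts can be replaced).** *Let $0<\delta<1$.*

*(a) With paid starts, define the new mass of prior $j$ and the effective count by*

$$
d_j=\Big\langle\Big(\frac{\nu_j}{S_j}-\max_{l<j}\frac{\nu_l}{S_l}\Big)_+,\,W_{T_j}\Big\rangle\in[0,1],
\qquad \kappa_i=\Big\lceil\sum_{j=1}^i d_j\Big\rceil\le i .
$$

*With probability at least $1-\delta$,*

$$
Q_{i,t}\le S_i\,(\kappa_i+1)(\kappa_i+2)/\delta\qquad\text{for all }i\text{ and all }t\ge T_i .
\tag{6}
$$

*(b) Let $\kappa_i'=\big\lceil\max_{0\le l\le i}\sum_{j=1}^l(S_j-Q_{j-1,T_j})\big\rceil$. With probability at least $1-\delta$,*

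$$
Q_{i,t}\le(\kappa_i'+1)(\kappa_i'+2)/\delta\qquad\text{for all }i\text{ and all }t\in[T_i,T_{i+1}].
$$

**Proof.** The function $g(x)=\delta/\{\lceil x\rceil(\lceil x\rceil+1)\}$ has $I(g)=\delta$. For (a), take $c_i=S_i$ and $R_i=\infty$. Then $D_{T_i}=1+d_1+\dots+d_i$, and $d_j\le\langle\nu_j/S_j,W_{T_j}\rangle=1$. For (b), take $c_i=1$ and $R_i=T_{i+1}$. Switch $j$ then changes the outlay by $\langle\nu_j-\nu_{j-1},W_{T_j}\rangle=S_j-Q_{j-1,T_j}$. $\square$

Bound (6) implies (3) on every path, at the same confidence level. It is strictly smaller as soon as the total overlap $\sum_{j=1}^i(1-d_j)$ reaches one. Part (b) shows that (2) becomes true when the number of switches is replaced by the largest net wealth gained through switching. In that form, a switch that does not raise the mixture's wealth is free.

A common dominating measure cannot simply be omitted. Let $U$ be uniform on $\Theta=[0,1]$ and revealed at time one. Put $W_1=1$ and $W_t(\theta)=1+C\mathbf 1\{\theta=U\}$ for $t\ge2$. Every $W(\theta)$ is a martingale, but the point mass at $U$ has start one and then wealth $1+C$ on every outcome.

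## 3 Neither the boundary nor the clock can be lowered

### 3.1 The exact error of a boundary

Use paid starts and no retirement. A *boundary* is a sequence $b$ of positive measurable functions $b_i(s,x)$. Define

$$
\operatorname{Err}_m(b)=\sup\ \Pr\{Q_{i,t}>b_i(S_i,D_{T_i})\text{ for some }i\text{ and }t\ge T_i\}.
$$

The supremum is over all families of $m$ positive supermartingales and all selection rules. Put $\operatorname{Err}(b)=\sup_m\operatorname{Err}_m(b)$.

Let $g_0\equiv1/b_0(1,1)$, and let $g_i(x)=\sup_{s>0}s/b_i(s,x)$ for $i\ge1$. Set

$$
J(b)=\sup\Big\{\sum_{i=0}^n e_i\,g_i(e_0+\dots+e_i):\ n\ge0,\ e_0=1,\ e_1,\dots,e_n\in(0,1]\Big\}.
$$

Call $b$ *regular* if at least one of the following holds:

- **(C1)** No $g_i(x)$ depends on $x$.
- **(C2)** $g_i(x)$ is nonincreasing in both $i$ and $x$.

**Theorem 4 (Exact worst-case error).**

*(a) Every boundary satisfies $\operatorname{Err}(b)\ge\min\{1,J(b)\}$. If $J(b)>1$, some finite positive martingale family violates it with probability one.*

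*(b) Every regular boundary satisfies $\operatorname{Err}(b)=\min\{1,J(b)\}$.*

*(c) If $b$ is regular and $b_i(s,x)=s/g_i(x)$ for $i\ge1$, then already $\operatorname{Err}_2(b)=\min\{1,J(b)\}$.*

Under (C1), $J(b)=\sum_ig_i$, which gives Proposition 1. If $b_i(s,x)=s/g(x)$ with $g$ positive and nonincreasing, then $J(b)=I(g)$ by lower Riemann sums. The error bound in Theorem 2 is therefore exact, even for two hypotheses.

Two hypotheses suffice because a fair gamble can move nearly all of the value already paid for onto one of them. The other is then available for a new prior. Appendix B gives the constructions.

### 3.2 The clock is the effective number of priors

Theorem 4 fixes the clock and optimizes the boundary. We next show that the clock itself is sharp, both within each martingale experiment and path by path.

A *history* consists of a finite $\Theta$, positive vectors $W_0=1,W_1,\dots,W_n$, and the births, priors, scales and retirements up to time $n$. A *clock* is a map from histories to $[1,\infty)$ that does not decrease when a history is extended.

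**Theorem 5 (Sharpness of the clock).**

*(a) Fix a finite positive martingale family up to time $n$ and any selection rule, with paid starts, no retirement and no births after $n$. Let $p(y)$ be the supremum, over positive martingale continuations after time $n$, of $\Pr\{Q_{i,t}>yS_i\text{ for some }i,\ t\ge T_i\}$. Then $y\,p(y)\le\mathbb ED_n$ for all $y>0$, and*

$$
\lim_{y\to\infty}y\,p(y)=\mathbb ED_n .
$$

*(b) Let $D'$ be a clock with $D'\le D$ on every history. If Theorem 2 holds with $D'$ in place of $D$, for all finite positive families, all selection rules (including scales and retirements) and all $g$, then $D'=D$ on every history.*

A union bound gives (a) with the expected number of priors in place of $\mathbb ED_n$. Part (a) identifies the correct constant. Part (b) excludes a uniform improvement of Theorem 2 through a finer statistic of the path.

## 4 A finite family needs no clock

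Li and Chen (2026, Proposition 3) show that $m$ is the sharp bound on the expected start for $m$ hypotheses. We determine the corresponding tail boundaries.

**Theorem 6 (Exact finite-family boundaries).**

*(a) Let $b:(0,\infty)\to(0,\infty)$ be concave with $b(1)>1$, and put*

$$
\beta(b)=1-\exp\Big(-\int_0^1\frac{du}{b(u)-u}\Big).
$$

*For $m$ positive supermartingales, with probability at least $1-m\beta(b)$,*

$$
\langle\nu,W_t\rangle\le b\big(\langle\nu,W_r\rangle\big)\qquad\text{for all }r\le t\text{ and all priors }\nu .
\tag{7}
$$

*The boundary $b_i(s,x)=b(s)$ has $\operatorname{Err}_m=\min\{1,m\beta(b)\}$.*

*(b) For constants $0<b_0\le b_1\le\cdots$,*

$$
\operatorname{Err}_m(b)=\min\Big\{1,\ \frac1{b_0}+\frac{m-1}{b_1}\Big\}.
$$

In (7), both the prior and its starting time may be chosen in hindsight. The lower bound uses only stopping-time births, so hindsight costs nothing in the worst case. Appendix C gives the proof.

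For $b(s)=Cs^\gamma$ with $0\le\gamma<1$ and $C>1$, the substitution $v=u^{1-\gamma}$ gives $\beta=1-(1-1/C)^{1/(1-\gamma)}$. The optimal power boundary at level $\delta<1$ is therefore

$$
b(s)=\frac{s^\gamma}{1-(1-\delta/m)^{1-\gamma}}\le\frac{m\,s^\gamma}{(1-\gamma)\delta}.
$$

At $\gamma=0$ this is the familiar boundary $m/\delta$. For a boundary proportional to $s$ the integral diverges, which is why paid starts need a clock.

By part (b), boundary (2) has worst-case error $\min\{1,(m+2)\delta/6\}$. For $\delta<1$, it is thus valid for families of at most four hypotheses and invalid from five onward.

## 5 Refitting a Gaussian prior after every observation

Let $X_1,X_2,\dots$ be independent $N(0,I_k)$ vectors with their natural filtration and sample means $\bar X_t$. Put

$$
W_t(\theta)=\exp\{t\,\theta^\top\bar X_t-t|\theta|^2/2\},\qquad\theta\in\mathbb R^k .
$$

Start from $\nu_0=N(0,I_k)$. At every time $T_n=n\ge1$, choose $\nu_n=N(a_n,I_k/n)$, where $a_n$ is any $\mathcal F_n$-measurable estimate with $W_n(a_n)\ge1$. This covers the sample mean and every penalized maximum-likelihood estimate whose penalty is smallest at zero. Use paid starts and no retirement.

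**Proposition 7 (An optimal iterated-logarithm penalty).** *Let $g(x)=\delta/\{2x(1+\log x)^2\}$, so that $I(g)=\delta$.*

*(a) $\mathbb ED_n\le1+34^{k/2}(1+\frac k2\log n)$. Almost surely, the penalty in (5) satisfies $\log(1/g(D_n))\le(1+o(1))\log\log n$.*

*(b) Almost surely,*

$$
\limsup_{n\to\infty}\frac{\sup_{t\ge n}\log(Q_{n,t}/S_n)}{\log\log n}=1 .
$$

*(c) If the observations instead have a nonzero mean, then $D_n$ is almost surely eventually constant.*

The factor in (3) gives the penalty $2\log n+O(1)$ under either law. The clock reduces it to $\log\log n$ under the null and to a constant under an alternative. By (b), no valid penalty has a smaller leading constant. Appendix D contains the proof.

## 6 Related work: selected priors, envelopes and maximal inequalities

**Data-dependent priors.** Li and Chen (2026) is the closest work. The paid start is theirs, and the one-step lottery in our lower bounds is their nonuniform witness. Dziugaite and Roy (2018) control a selected prior through privacy, and Rivasplata et al. (2020) through a joint exponential moment. Both need information about the selection mechanism. Wu et al. (2024) update priors through sample splitting and a loss decomposition. Balsubramani (2026) gives exact identities for fixed-prior martingale bounds and for evaluation at random times.

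**Envelopes and tracking.** The mass of a pointwise maximum of densities is Shtarkov's (1987) integral, which Grünwald and Mehta (2019) connect to PAC-Bayes complexity. With $W\equiv1$ and no retirement, our clock is that integral. Cesa-Bianchi et al. (2012) measure a changing comparator by its positive increments instead of its switches. Definition (4) uses both ideas, and values each increment at the wealth observed when it is added.

**Maximal inequalities.** Koolen, Pérez-Ortiz and Lardy (2025) prove a sharp Ville inequality for deterministic receding floors, which they interpret as betting with subsidies. Our clock acts as a subsidy determined by the data and the selected priors. Stopping and mixing capital processes is an established device; see Dawid et al. (2011). For one process, the expression $\beta(b)$ is Lehoczky's (1977) formula, and the potential in Appendix C is of Azéma–Yor (1979) type. Koolen and Vovk (2014) characterize buy-low, sell-high guarantees for one asset. Theorem 6(a) adds the passage to selected mixtures and the coupling that attains $m\beta(b)$ in a common filtration.

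**Reusing error budgets.** Crediting a retired test at its current value is in the spirit of the conditional error principle (Müller and Schäfer, 2004). Kuang, Gang and Xia (2026) and Xu, Fischer and Ramdas (2026) reuse surplus e-values for false discovery control, a different error criterion.

| Question | Li and Chen (2026) | This paper |
|---|---|---|
| Multiplicity factor | $(i+1)(i+2)$ | $(\kappa_i+1)(\kappa_i+2)$ with $\kappa_i\le i$ |
| Family | Finite and positive | General and nonnegative, with dominated priors |
| Obstruction | Count-only boundaries fail | Exact error of every regular boundary |
| $m$ hypotheses | Sharp expected start | Exact tail probabilities |
| Retired priors | No refund | Credited at current wealth |

## 7 Discussion

### 7.1 Three consequences for sequential inference

**Frequent refitting can be cheap.** A monitor need not ration its updates, since the clock charges only for movement beyond what is already covered.

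**Selection and multiplicity have separate exact prices.** For unrestricted families, a boundary must be at least linear in the start. Its dependence on the clock is then governed by $I(g)$.

**Error can be funded jointly.** The levels $g(D_{T_i})$ may have an infinite sum while the probability of any failure is at most $\delta$. Any later conclusion that relies only on the simultaneous validity of the bounds keeps this guarantee.

### 7.2 Scope and limitations

If the priors have disjoint supports, then $\kappa_i=i$ and (6) equals (3). Like $S_i$, the clock depends on $W$. It is observable when testing a specified null, but it involves the unknown risk in generalization bounds. On continuous spaces it requires integration, although any pathwise upper bound on $D_{T_i}$ may be substituted in (5). Theorem 5(b) uses the freedom to choose scales, and we do not claim it for paid starts alone. For irregular boundaries, Theorem 4 gives only a lower bound.

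## Broader impact

Smaller multiplicity penalties can reduce the data needed for monitoring. They offer no protection when the supermartingale assumption is wrong, and a retired prior carries no guarantee after its retirement time.

## Appendix A. Derivation of the main bound

We use Ville's inequality: a nonnegative supermartingale $M$ satisfies $\Pr(\sup_tM_t\ge1)\le\mathbb EM_0$.

### A.1 Bounded outlay controls error

**Lemma 8.** *Let $H_t\ge0$ be $\mathcal F_t\otimes\mathcal G$-measurable, with $\langle H_t,W_t\rangle<\infty$ almost surely.*

*(a) $\mathbb E[\langle H_t,W_{t+1}\rangle\mid\mathcal F_t]\le\langle H_t,W_t\rangle$, with equality for martingale families.*

*(b) If $A_t(H)\le a$ for all $t$, for a constant $a$, then*

$$
\Pr\big\{\max(\langle H_t,W_t\rangle,\langle H_{t-1},W_t\rangle)\ge1\text{ for some }t\big\}\le a .
$$

*(c) For a martingale family with each $A_t(H)$ bounded, $\langle H_t,W_t\rangle-A_t(H)$ is a mean-zero martingale.*

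**Proof.** For $B\in\mathcal F_t$ and each $\theta$, we have $\mathbb E[\mathbf 1_BH_t(\theta)W_{t+1}(\theta)]\le\mathbb E[\mathbf 1_BH_t(\theta)W_t(\theta)]$, with equality for martingales. Integration over $\theta$ and Tonelli's theorem give (a). In particular, $A_t(H)$ is almost surely finite.

With $A_{-1}=0$, definition (4) gives

$$
\langle H_t,W_t\rangle-A_t(H)=\langle H_{t-1},W_t\rangle-A_{t-1}(H).
\tag{8}
$$

Part (c) follows from (a) and (8) by induction. For (b), let $M_t$ be $a$ plus either side of (8). Then $M_0=a$, and $M_t$ dominates both $\langle H_t,W_t\rangle$ and $\langle H_{t-1},W_t\rangle$. It is a nonnegative supermartingale by (a), so Ville's inequality applies. $\square$

Applying (a) successively to $H_t=\mathbf 1\{T_i\le t\}\nu_i$ shows that $Q_{i,t}<\infty$ almost surely for $t\ge T_i$. At most $t+1$ priors exist at time $t$, so the clock is well defined.

### A.2 Proof of Theorem 2

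We may assume $0<I(g)<\infty$. For $0<u<g(1)$, put

$$
x(u)=\sup\{x\ge1:g(x)>u\},\qquad
h_t^u=\max\{\mu_i:\ T_i\le t<R_i,\ g(D_{T_i})>u\}.
$$

Since $x(u)-1$ is the length of $\{x\ge1:g(x)>u\}$, we have $\int_0^{g(1)}x(u)\,du=I(g)$.

We claim that $A_t(h^u)\le x(u)$ for all $t$. Let $\sigma=\inf\{t:g(D_t)\le u\}$. Then $\sigma\ge1$, because $D_0=1$.

- For $t<\sigma$, no prior born so far is excluded from $h^u$. Hence $A_t(h^u)=A_t(h)\le D_t\le x(u)$.
- For $t\ge\sigma$, a prior born at $t$ is excluded, because $g(D_t)$ is nonincreasing in $t$. Hence $h_t^u\le h_{t-1}^u$ and $A_t(h^u)\le A_{t-1}(h^u)$.

This proves the claim. Now set $H_t=\int_0^{g(1)}h_t^u\,du$. Because $h_t^u\le h_t$, Fubini's theorem applies and gives

$$
A_t(H)=\int_0^{g(1)}A_t(h^u)\,du\le I(g).
$$

If $T_i\le t<R_i$, then $h_t^u\ge\mu_i$ for every $u<g(D_{T_i})$, so $H_t\ge g(D_{T_i})\mu_i$. If $t=R_i$, the same inequality holds for $H_{t-1}$. By Lemma 8(b), with probability at least $1-I(g)$,

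$$
g(D_{T_i})\,Q_{i,t}/c_i<1\qquad\text{for all }i\text{ and all }t\in[T_i,R_i].
$$

Equation (1) now gives (5). $\square$

## Appendix B. Converse constructions

### B.1 Converting envelope wealth into error

Let $\Theta$ be finite, $W_t>0$ and $0<\varepsilon<1$. Take $\mathcal F_t$-measurable numbers $p(\theta)\ge0$ with sum at most one. A *lottery* draws $Z=\theta$ with conditional probability $p(\theta)$, and draws no coordinate with the remaining probability. It sets

$$
W_{t+1}(\theta)=W_t(\theta)\Big(\varepsilon+(1-\varepsilon)\frac{\mathbf 1\{Z=\theta\}}{p(\theta)}\Big)
$$

when $p(\theta)>0$, and leaves the other coordinates unchanged. This is a positive martingale step in every coordinate.

**Lemma 9.** *For any $\mathcal F_t$-measurable $H\ge0$, some lottery achieves $\max_\theta H(\theta)W_{t+1}(\theta)>1$ with conditional probability at least $\min\{1,(1-\varepsilon)\langle H,W_t\rangle\}$.*

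**Proof.** Take

$$
p(\theta)=\frac{(1-\varepsilon)H(\theta)W_t(\theta)}{\max\{1,(1-\varepsilon)\langle H,W_t\rangle\}}.
$$

These numbers sum to the stated probability. On $\{Z=\theta\}$, we have $H(\theta)W_{t+1}(\theta)>(1-\varepsilon)H(\theta)W_t(\theta)/p(\theta)\ge1$. $\square$

If $H\le\max_i\nu_i/B_i$ for existing priors $\nu_i$ and thresholds $B_i$, the event in Lemma 9 forces $Q_{i,t+1}>B_i$ for some $i$.

### B.2 Proof of Theorem 4

**Part (a).** Fix $e_0,\dots,e_n$ as in the definition of $J(b)$, and fix starts $s_0=1$ and $s_1,\dots,s_n>0$. Put

$$
x_i=e_0+\dots+e_i,\qquad B_i=b_i(s_i,x_i),\qquad \Sigma=\sum_{i=0}^n\frac{e_is_i}{B_i}.
$$

The supremum of $\Sigma$ over these choices is $J(b)$. Take $0<\varepsilon<\min_ie_i$ and $\Theta=\{0,\dots,n\}\times\{1,\dots,N\}$. Define

$$
w_0=(1-\varepsilon)N,\qquad \pi_i=\frac{s_i(1-e_i)}{w_0},\qquad w_i=\frac{s_ie_i}{1-\pi_i}\quad(i\ge1).
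$$

For large $N$, all $\pi_i<1$ and all $w_i\in(0,N)$. At time one, reveal $U$ uniform on $\{1,\dots,N\}$. Set $W_1(i,U)=w_i$, and set $W_1(i,j)=(N-w_i)/(N-1)$ for $j\ne U$. Each coordinate is positive with mean one. Keep $W$ constant through time $n+1$.

Let $\nu_0$ be uniform on $\{0\}\times\{1,\dots,N\}$. For $1\le i\le n$, let $T_i=i$, and let $\nu_i$ put mass $\pi_i$ on $(0,U)$ and mass $1-\pi_i$ on $(i,U)$. Then $S_i=s_i$.

At $(0,U)$, prior $i$ adds nothing to the envelope, since $\pi_i/s_i=(1-e_i)/w_0\le1/N$. At $(i,U)$, it adds wealth $(1-\pi_i)w_i/s_i=e_i$. Hence $D_{T_i}=x_i$, and the threshold for prior $i$ is $B_i$.

For $H=\max_i\nu_i/B_i$, the coordinates $(0,U),\dots,(n,U)$ give $\langle H,W_{n+1}\rangle\ge(1-\varepsilon)\Sigma$. Lemma 9 produces a violation with probability at least $\min\{1,(1-\varepsilon)^2\Sigma\}$. Taking $\Sigma$ towards $J(b)$ and $\varepsilon$ small proves both assertions.

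**Part (b).** We may assume $J(b)<1$. Put $\alpha_i=g_i(D_{T_i})$ and $H_t=\max\{\alpha_i\mu_i:T_i\le t\}$. Since $\alpha_i\ge S_i/b_i(S_i,D_{T_i})$, a violation at time $t$ implies $\langle H_t,W_t\rangle>1$. By Lemma 8(b), it suffices to show $A_t(H)\le J(b)$.

Under (C1), birth $i$ adds outlay at most $g_i$, and $\sum_ig_i=J(b)$.

Under (C2), the $\alpha_i$ are nonincreasing, so $H_{T_i-1}\ge\alpha_ih_{T_i-1}$. Birth $i$ therefore adds outlay at most $\alpha_id_i$, where $d_0=1$. Thus

$$
A_t(H)\le\sum_{i:T_i\le t}d_i\,g_i(d_0+\dots+d_i).
$$

Delete the terms with $d_i=0$ and renumber the rest. This lowers indices, so it cannot decrease the sum. The resulting sum is at most $J(b)$.

**Part (c).** Fix $e_0,\dots,e_n$, taking all $e_i=1$ under (C1). Put $x_i=e_0+\dots+e_i$ and $\alpha_i=g_i(x_i)>0$. Define

$$
v_0=\alpha_0,\qquad v_i=(1-\varepsilon)(v_{i-1}+\alpha_ie_i).
$$

Take $\varepsilon$ small enough that $v_0\le\dots\le v_n$. Let $\Theta=\{1,2\}$, let $\nu_0$ be the point mass at $1$, and set $W_1=W_0$. Births occur at $T_i=i$ for $i\le n$. Write $G_i=\max_{j\le i}\alpha_j\mu_j$.

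We maintain the following property for $1\le i\le n+1$: at time $i$, some coordinate $L$ satisfies $G_{i-1}(L)W_i(L)\ge v_{i-1}$. It holds for $i=1$. Suppose it holds for some $i\le n$, and let $L'$ be the other coordinate. Set

$$
\mu_i(L)=\frac{1-e_i}{W_i(L)},\qquad \mu_i(L')=\frac{e_i}{W_i(L')},
$$

and let $\nu_i$ be proportional to $\mu_i$. Since $\langle\mu_i,W_i\rangle=1$, we have $\nu_i/S_i=\mu_i$. Run a lottery with $p(L)=v_{i-1}/(v_{i-1}+\alpha_ie_i)$ and $p(L')=1-p(L)$. Before the draw, $G_iW_i$ is at least $v_{i-1}$ at $L$ and at least $\alpha_ie_i$ at $L'$. So the drawn coordinate satisfies $G_i(Z)W_{i+1}(Z)\ge v_i$, as required.

We also need $g_i(D_{T_i})\ge\alpha_i$. This is immediate under (C1). Under (C2), $G_{i-1}\le\alpha_0h_{i-1}$, so $h_{i-1}(L)W_i(L)\ge v_{i-1}/\alpha_0\ge1$. Prior $i$ thus adds nothing at $L$, and $d_i\le e_i$. It follows that $D_{T_i}\le x_i$, which gives the inequality.

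Consequently $G_n\le\max_i\nu_i/b_i(S_i,D_{T_i})$. Lemma 9 at time $n+1$ produces a violation with probability at least $\min\{1,(1-\varepsilon)v_n\}$. As $\varepsilon\downarrow0$, $v_n$ tends to $\sum_ie_ig_i(x_i)$. Taking the supremum proves the lower bound, and (b) supplies the upper bound. $\square$

### B.3 Proof of Theorem 5

**Part (a).** Here $D_t=A_t(h)$ is nondecreasing, at most $n+1$, and constant after time $n$. By Lemma 8(c), $V_t=\langle h_t,W_t\rangle$ is a nonnegative submartingale with $\mathbb EV_t=\mathbb ED_t\le\mathbb ED_n$. It dominates $Q_{i,t}/S_i$ for every existing prior. Doob's maximal inequality gives $y\,p(y)\le\mathbb ED_n$.

Conversely, Lemma 9 with $H=h_n/y$ gives $y\,p(y)\ge\mathbb E\min\{y,(1-\varepsilon)V_n\}$. Let $y\to\infty$ and then $\varepsilon\downarrow0$.

**Part (b).** Suppose that $D'\ne D$. Take a shortest history, with wealth vectors $w_0,\dots,w_n$, on which $y=D_n'<D_n=x$. Then $n\ge1$ and $D_{n-1}=D_{n-1}'\le y$. Hence $A_n(h)=x$ on this history.

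Choose $q\in(0,1)$ such that $w_t-qw_{t+1}$ is positive in every coordinate for all $t<n$. We build an experiment as follows. While on the history at a time $t<n$, follow its next step with probability $q$, including its birth and retirements. Otherwise leave the history and set

$$
W_{t+1}=\frac{w_t-qw_{t+1}}{1-q}.
$$

This is a positive martingale step.

On leaving, retire nothing. If $A_t(h)<y$, create a uniform prior $\nu$ at time $t+1$, with a scale $c$ that makes $A_{t+1}(h)=y$. Such a scale exists because $\langle(\nu/c-h_t)_+,W_{t+1}\rangle$ is continuous in $c$, with limits $\infty$ and $0$. Otherwise $A_t(h)=y$ already, and we create nothing. Then change nothing until time $n$.

Every prior in this experiment is born with $D'\le y$. On the history this follows from monotonicity of $D'$, and at a departure it follows from $D'\le D=y$. Lemma 8(c) gives

$$
\mathbb E\langle h_n,W_n\rangle=\mathbb EA_n(h)=y+q^n(x-y).
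$$

There are finitely many outcomes, so we may choose $\alpha>0$ with $\alpha\langle h_n,W_n\rangle\le1$ on all of them. Let $g=\alpha\mathbf 1_{[1,y]}$, for which $I(g)=\alpha y$. By Lemma 9 with $H=\alpha h_n$, the bound with clock $D'$ fails at time $n+1$ with probability at least

$$
(1-\varepsilon)\,\alpha\,\{y+q^n(x-y)\}.
$$

For small $\varepsilon$ this exceeds $I(g)$, a contradiction. $\square$

## Appendix C. Finite families

### C.1 Upper bound in Theorem 6(a)

A positive concave function on $(0,\infty)$ is nondecreasing and locally Lipschitz. Concavity also gives $b(u)\ge ub(1)>u$ for $0<u\le1$. If the integral defining $\beta=\beta(b)$ diverges, the upper bound is trivial. Otherwise define, on $(0,1]$,

$$
\psi(u)=1-\exp\Big(-\int_0^u\frac{dv}{b(v)-v}\Big),\qquad\text{so that}\qquad\psi'(u)=\frac{1-\psi(u)}{b(u)-u}.
$$

Almost everywhere, $(\log\psi')'(u)=-b'(u)/(b(u)-u)\le0$. Hence $\psi$ is increasing and concave, with $\psi(0+)=0$ and $\psi(1)=\beta$. Its tangent at $u$,

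$$
F(w,u)=\psi(u)+\psi'(u)(w-u),
$$

is nonnegative, increasing and affine in $w\ge0$. It satisfies $F(b(u),u)=1$.

Fix a coordinate and let $\underline W_t=\min_{r\le t}W_r$. Then

$$
F(W_{t+1},\underline W_{t+1})\le F(W_{t+1},\underline W_t).
$$

Indeed, the two sides agree unless $W_{t+1}$ is a new minimum. In that case the left side is $\psi(W_{t+1})$, which lies below every tangent. Thus $F(W_t,\underline W_t)$ is a nonnegative supermartingale starting at $\beta$.

If $W_t>b(W_r)$ for some $r\le t$, then $W_t>b(\underline W_t)$, and this supermartingale exceeds one. Apply Ville's inequality to each coordinate. With probability at least $1-m\beta$, we have $W_t(\theta)\le b(W_r(\theta))$ for all $\theta$ and all $r\le t$. Averaging over $\nu$ and applying Jensen's inequality gives (7).

### C.2 Lower bound in Theorem 6(a)

First suppose $\beta<1$. Fix a rational $q\in(0,\beta)$ and put $\eta=\beta-q$. For large integers $N$ such that $K=qN$ is an integer, define

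$$
u_\ell=\psi^{-1}(\eta+\ell/N)\quad(0\le\ell\le K),\qquad\Delta_\ell=u_\ell-u_{\ell-1}\quad(1\le\ell\le K).
$$

Then $0<u_0<\dots<u_K=1$, and concavity gives $\Delta_\ell\ge1/\{N\psi'(u_{\ell-1})\}$. The function $\log\psi'\circ\psi^{-1}$ is uniformly continuous on $[\eta,\beta]$. So, for large $N$, $\psi'(u_\ell)>(1-\eta)\psi'(u_{\ell-1})$ for all $1\le\ell\le K$. Therefore

$$
(N-\ell)\Delta_\ell>\frac{(1-\eta)(1-\ell/N)}{\psi'(u_\ell)}\ge\frac{1-\psi(u_\ell)}{\psi'(u_\ell)}=b(u_\ell)-u_\ell .
\tag{9}
$$

Give each hypothesis an integer counter $Y(\theta)$, initially $K$. While at least two counters are positive, take the first two and transfer one unit between them in a direction chosen by a fair coin. When only one is positive, move it by a fair $\pm1$ step. Stop when a counter reaches $N$ or all are zero, which happens almost surely.

The total $mK$ is conserved until one positive counter remains. If $mK\ge N$, some counter must therefore reach $N$. Otherwise the last counter starts its solitary walk at $mK$ and reaches $N$ with probability $mK/N$. In both cases the probability is $\min\{1,mq\}$.

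If $Y(\theta)$ has running minimum $\ell\ge1$, set

$$
W(\theta)=u_\ell+(Y(\theta)-\ell)\Delta_\ell .
$$

Set $W(\theta)=u_0$ once $Y(\theta)=0$. Each move of the counter changes $W(\theta)$ by $\pm\Delta_\ell$ with equal probability, including a move to a new minimum. So every $W(\theta)$ is a positive martingale starting at one in the common filtration.

Before every move, insert $m$ idle steps at which the $m$ point-mass priors are born. Suppose a counter reaches $N$ with running minimum $\ell$. Then its point mass was born earlier with start $u_\ell$, and by (9) its wealth now exceeds $b(u_\ell)$. Hence $\operatorname{Err}_m\ge\min\{1,mq\}$. Let $q\uparrow\beta$.

If $\beta=1$, apply this result to the larger boundary $b+\varepsilon$. Its integral is finite, and $\beta(b+\varepsilon)\to1$ as $\varepsilon\downarrow0$ by monotone convergence. $\square$

### C.3 Proof of Theorem 6(b)

The function $H=\nu_0/b_0+(1-\nu_0)/b_1$ dominates both $\nu_0/b_0$ and $1/b_1$. It therefore dominates every $\nu_i/b_i$. Held constant in time, it has outlay $1/b_0+(m-1)/b_1$. Lemma 8(b) gives the upper bound.

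For the lower bound, let $\nu_0$ be a point mass and apply Lemma 9 to this $H$ at time zero. At $T_1=1$, select the point mass at a maximizer of $HW_1$. If the maximum exceeds one, then $Q_{0,1}>b_0$ or $Q_{1,1}>b_1$. Let $\varepsilon\downarrow0$. $\square$

With $W_2=W_1$, the same violation occurs under the convention of Chugg et al., in which $\nu_0$ is in use at time one and $\nu_1$ from time two.

## Appendix D. Proof of Proposition 7

**An envelope for the scaled priors.** The condition $W_n(a_n)\ge1$ says that $|a_n-\bar X_n|\le|\bar X_n|$. In particular, $|a_n|\le2|\bar X_n|$. Gaussian integration gives

$$
S_n=2^{-k/2}\exp\Big\{\frac n2|\bar X_n|^2-\frac n4|a_n-\bar X_n|^2\Big\}\ge2^{-k/2}\exp\Big\{\frac n8|\bar X_n|^2+\frac n{32}|a_n|^2\Big\}.
$$

By the Cauchy–Schwarz inequality, $|\theta|^2\le34\,(|\theta-a_n|^2/2+|a_n|^2/32)$. Writing $\varphi_n$ for the density of $N(0,17I_k/n)$, we obtain

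$$
\mu_n=\nu_n/S_n\le34^{k/2}\,e^{-n|\bar X_n|^2/8}\,\varphi_n .
\tag{10}
$$

**Part (a).** For $j\ge2$, we have $\varphi_{j-1}\ge(1-1/j)^{k/2}\varphi_j$. Hence

$$
\int(\varphi_j-\varphi_{j-1})_+\le1-(1-1/j)^{k/2}\le\frac k2\log\frac j{j-1}.
$$

Summing gives $\int\max_{1\le j\le n}\varphi_j\le1+\frac k2\log n$. By (10), $h_n$ is at most the deterministic function $\nu_0+34^{k/2}\max_{1\le j\le n}\varphi_j$. Lemma 8(c) and $\mathbb EW_n(\theta)=1$ give the bound on $\mathbb ED_n=\mathbb E\langle h_n,W_n\rangle$.

At $n=\lceil\exp(2^j)\rceil$, Markov's inequality gives $\Pr(D_n>j^22^j)=O(j^{-2})$. By the Borel–Cantelli lemma and monotonicity of $D$, almost surely $D_n=O(\log n\,(\log\log n)^2)$. The bound on $\log(1/g(D_n))$ follows.

**Part (b).** By Theorem 2 and part (a), the limit superior is at most one with probability at least $1-\delta$. Since $\delta$ is arbitrary, this holds almost surely.

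For the reverse inequality, fix an integer $r\ge2$ and $\varepsilon\in(0,1)$. Put

$$
n_j=(1+2r)^j,\qquad\zeta_j=\sqrt{n_j}\,\bar X_{n_j},\qquad\xi_j=\frac1{\sqrt{2rn_j}}\sum_{n_j<t\le n_{j+1}}X_t .
$$

The vector $\xi_j$ is standard normal and independent of $\mathcal F_{n_j}$. Also $\zeta_{j+1}=(\zeta_j+\sqrt{2r}\,\xi_j)/\sqrt{1+2r}$, so $(\zeta_j)$ is a stationary ergodic autoregression.

For $n=n_j$, the density $\nu_nW_n/S_n$ is that of $N(z,I_k/(2n))$, where $z=(a_n+\bar X_n)/2$ and $|z|\le\frac32|\bar X_n|$. Integrating $W_{n_{j+1}}/W_n$ against it gives

$$
\begin{aligned}
\log\frac{Q_{n_j,n_{j+1}}}{S_{n_j}}
&=\frac{|\xi_j|^2}2-\frac{|\xi_j-\sqrt{2rn_j}\,z|^2}{2(1+r)}-\frac k2\log(1+r)\\
&\ge\Big(\frac12-\frac1{1+r}\Big)|\xi_j|^2-\frac92|\zeta_j|^2-\frac k2\log(1+r).
\end{aligned}
\tag{11}
$$

Let $E_j=\{|\zeta_j|\le1,\ |\xi_j|^2\ge2(1-\varepsilon)\log j\}$. For large $j$, the Gaussian tail estimate gives

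$$
\Pr(E_j\mid\mathcal F_{n_j})\ge\mathbf 1\{|\zeta_j|\le1\}\,j^{-1+\varepsilon/2}.
$$

By the ergodic theorem, $|\zeta_j|\le1$ for a set of indices of positive density. These conditional probabilities therefore have an infinite sum almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_j$ occur.

Since $\log\log n_j=\log j+O(1)$, inequality (11) shows that the limit superior is at least $(1-\varepsilon)\{1-2/(1+r)\}$. Let $\varepsilon\downarrow0$ and $r\to\infty$ along sequences.

**Part (c).** Under a nonzero mean, $|\bar X_n|$ converges almost surely to a positive limit. For $n\ge17$, we have $\varphi_n\le(n/17)^{k/2}\nu_0$. Thus (10) gives $\mu_n\le\nu_0$ everywhere for all large $n$, and then $d_n=0$. $\square$
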